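# Auditing Black-Box LLM APIs under Adaptive Routing with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An API provider that tampers with a language model can hide the change by serving it only on well-chosen prompts. The power analysis of the Rank-based Uniformity Test (RUT) of Zhu et al. does not cover this case: it assumes Zipfian token probabilities and a change applied to every query. We remove both assumptions. For every autoregressive model, one sequential test detects a temperature change of unknown size, routed at an unknown rate by an adaptive provider who knows the test, within
$$O\!\left(\frac{\log(1/\delta)+\min\{\log(16/d),\ \log\log(16R/d)\}}{d}\right)$$
queries. Here $\delta$ is the error probability, $d$ is the smallest squared Hellinger distance the provider can achieve (up to a constant), and the relative change in inverse temperature has size between $1/R$ and $R$. The constant does not depend on the vocabulary or the response length, and we prove a matching lower bound. The test also covers reordering and truncation attacks. In the Zipfian model we determine the optimal sample sizes, which corrects three of the four rates stated for RUT.

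## 1 Introduction

A user of a hosted open-weight model sees only the returned text. Zhu et al. (2025) showed how to audit such a service discreetly. Their test, RUT, sends each natural prompt once, ranks the response under a local reference model, and applies a Cramér–von Mises test to the ranks.

Their Theorems C.1 and C.2 assume that the token of rank $k$ has probability $k^{-s}/\zeta(s)$. They state sample sizes for a *reparameterization attack* $s\mapsto s+\epsilon$ and for a *reordering attack*, in the limits $s\to1$ and $s\to\infty$. Selective rerouting by a provider who knows the audit is left as future work.

We ask for a guarantee with three properties. It should be *general*, holding for every reference model. It should be *robust* to routing that depends on the prompt and the history. It should also be *optimal* among all tests. We obtain all three with a Water-Filling Test (WFT), which sends the same queries as RUT and replaces its statistic. Table 1 gives the comparison in the Zeta model.

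**Table 1.** Orders of sample sizes at fixed error probability, for responses of $L$ tokens and $\sigma=\min(1,s-1)$. See Theorem 3.

| Attack | Stated for RUT ($s\to1$; $s\to\infty$) | RUT needs at least | This paper |
|---|---|---|---|
| Reparameterization | $(s-1)^2/\epsilon^2$; $\ s^5/\epsilon^2$ | $4^s\sigma^2/\epsilon^2$ at $L=1$ | $\lceil 2^s\sigma^2/(L\epsilon^2)\rceil$, optimal |
| Reordering | $1$; $\ 2^s$ | $4^s/\sigma^2$ at $L=1$ | $\lceil 2^s/(L\sigma)\rceil$, optimal |
| Either, at routing rate $\rho\to0$, long responses | not treated | $\rho^{-2}$ | $\rho^{-1}\log\log(1/\rho)$ for fixed $s,\epsilon$ |

Our contributions are as follows.

1. **A guarantee for every model under adaptive routing.** WFT attains the bound in the abstract without knowing the size of the change or the routing rate (Theorem 1).
2. **The exact price of not knowing the attack.** The term $\log(1/\delta)/d$ is necessary on every model with $d\le1$, and the remaining term is necessary in the worst case (Theorem 2). The price is an iterated logarithm for a bounded range of changes. For unrestricted changes it is a full logarithm, already with three-token responses.
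3. **Sharp rates in the Zeta model.** At fixed response length, no test attains the stated rates $s^5/\epsilon^2$ and $1$. The stated rate $2^s$ is attainable, but not by RUT in the single-token setting where it was derived (Theorem 3).

## 2 Related Work

**Auditing LLM APIs.** Gao et al. (2025) formulated model equality testing, and Chauvin et al. (2026) design inputs that are sensitive to small changes. The closest theory of routing is Theorem 1 of Zhang et al. (2026). For a given substitute and a constant routing rate $\rho$, it identifies a $1/\rho$ regime and a $1/\rho^2$ regime. Cortinovis et al. (2026) and Bortolato (2026) apply sequential e-values to routing audits, and the latter includes an experiment with prompt-dependent routing. Mei et al. (2026) study the complementary problem in which decoding changes are legitimate. We know of no earlier matching bounds for an unknown decoding change under adaptive routing.

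**Mixture detection.** Ingster (1997), Donoho and Jin (2004), and Cai and Wu (2014) determine asymptotic detection boundaries for sparse mixtures, and Li et al. (2024) do so for edited watermarks. Hall and Stewart (2005) found an iterated-logarithm loss in normal mixtures. Our first lower-bound construction reproduces that known effect. Autoregressive models are harder because a larger temperature change can avoid the contexts that expose a smaller one. Response distributions therefore need not have monotone likelihood ratios.

**Robust and sequential tests.** Several of our tools are standard. Least favorable alternatives go back to Huber and Strassen (1973), and their use against adaptive adversaries to Brandão et al. (2014). Combining robust tests over a net follows Le Cam and Birgé (see Birgé, 1983). Bounded transforms of likelihood ratios are used by Baraud et al. (2017). For betting tests see Ramdas and Wang (2024), and for supermartingales under monotone likelihood ratios see Grünwald and Koolen (2025). The main new steps are Lemmas 3–5 and the three-token construction in Theorem 2.

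## 3 Problem Formulation

**Models.** Prompts are drawn independently from a distribution $\mathcal D$ known to the auditor. The prompt set and the vocabulary are countable, and responses are padded to $L$ tokens. Write $P_x$ for the reference response distribution and $P$ for the joint law of prompt and response. An *attack* is another autoregressive model $Q$ with $Q_x\ll P_x$.

At a given context, $p$ and $q$ denote the two next-token distributions, and $\ell=q/p$. Along a response, put $Z_t=\ell_1\cdots\ell_t$ and $Z=Z_L$. A plain $\mathbb E$ applied to a function of $x$ averages over $\mathcal D$.

**Attacks.** We consider three kinds.

- *Reparameterization.* Fix a known real function $u$ of the token and the context. For $\theta\ne0$ at which all normalizers are finite, $Q_\theta$ has $q_\theta\propto p\,e^{\theta u}$. The choice $u=\log p$ is a temperature change, and in the Zeta model it gives $s\mapsto s+\theta s$. Other choices give logit biases, or logit interpolation toward a given model.
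- *Reordering.* A token drawn from $p$ exchanges probabilities with the top token. We read the attack of Zhu et al. as making a fresh draw at each position. Indexing tokens by rank, this gives $q_1=\sum_kp_k^2$ and $q_k=p_k(1+p_1-p_k)$ for $k\ge2$.
- *Truncation and partial reordering.* These are top-$k$, top-$p$ and min-$p$ sampling with an unknown threshold, and reordering applied at each position with an unknown probability.

Call a one-parameter family *unimodal* if the probability of each response is first nondecreasing and then nonincreasing in the parameter. All five families above are unimodal. For reparameterization and partial reordering, the log-probability is concave. Tightening a truncation raises the probability of a response until one of its tokens is cut, after which it is zero.

**Adversarial model provider.** A *router* is a function $r(x)\in[0,1]$. It produces the joint law $M_r$ whose response distribution is $(1-r(x))P_x+r(x)Q_x$. Before the $i$th prompt is drawn, the provider picks a router $r_i$, using the history and full knowledge of the test. It *serves $Q$ at rate $\rho$* over $n$ queries if $\frac1n\sum_{i\le n}\mathbb E r_i\ge\rho$ almost surely. An honest provider has $r_i\equiv0$.

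**Detector and objectives.** Both error probabilities must be at most $\delta\le1/20$. We use
$$H(P,Q)=1-\sum\sqrt{PQ},\qquad \Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q},\qquad 2H\le\Delta\le4H .$$
The signal that the provider cannot hide is
$$\Delta_*(Q,\rho)=\inf\{\Delta(P,M_r):\ \mathbb Er\ge\rho\}.$$
Finally, put
$$\Gamma(d,R)=\min\{\log(16/d),\ \log\log(16R/d)\}.$$
The letters $c,C$ and the symbols $O,\Omega,\Theta,\asymp$ involve only absolute constants.

## 4 Method

### 4.1 Water-Filling Test (WFT)

**Bounded score.** For $a\in[0,1]$, the function
$$f_a(z)=\frac{a(z-1)}{2+a(z-1)}$$
is nondecreasing on $[0,\infty)$ and takes values in $[-1,1]$. Its *gain* at prompt $x$ is
$$g_x(a)=\mathbb E_{Q_x}f_a(Z)-\mathbb E_{P_x}f_a(Z)=\mathbb E_{P_x}\frac{a(Z-1)^2}{2+a(Z-1)} .$$
The gain is continuous, vanishes at $0$, and is strictly increasing unless $Q_x=P_x$. Using $\mathbb E_{P_x}Z=1$ and $2+a(Z-1)\ge1$, we get
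$$a\,g_x(a)=\Delta\big(P_x,(1-a)P_x+aQ_x\big)=-2\,\mathbb E_{P_x}f_a(Z)\ \ge\ \mathbb E_{P_x}f_a(Z)^2 .\tag{1}$$
In particular, $g_x\le2$.

**Equalizing the gain.** The provider prefers prompts with low gain, so we level the gain across prompts as far as possible. For $\lambda\in[0,2]$, let
$$r_\lambda(x)=\max\{a\le1:\ g_x(a)\le\lambda\},\qquad \gamma_\lambda(x)=g_x(r_\lambda(x))=\min\{\lambda,\Delta(P_x,Q_x)\}.$$
Both are continuous in $\lambda$. Hence $\mathbb E[r_\lambda\gamma_\lambda]$ moves continuously from $0$ to $\Delta(P,Q)$.

Given $d\in(0,1]$ with $\Delta(P,Q)\ge d$, fix $\lambda=\lambda_Q$ such that $\mathbb E[r_\lambda\gamma_\lambda]=d$. Necessarily $\lambda_Q\in[d,2]$. Define
$$\gamma_Q=\gamma_\lambda,\quad \rho_Q=\mathbb Er_\lambda,\quad a(x)=\max\{r_\lambda(x),d\},\quad F_Q=f_{a(x)}(Z)-\mathbb E_{P_x}f_{a(x)}(Z).$$

**Betting on a score.** A *$d$-score* is a function $F(x,y)\in[-2,2]$ with $\mathbb E_{P_x}F=0$ for all $x$ and $\mathbb E_PF^2\le4d$. It *catches* $Q$ if
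$$\mathbb E\big[r(x)\,\mathbb E_{Q_x}F\big]\ge d/128\qquad\text{whenever }\mathbb Er\ge\rho\text{ and }\Delta_*(Q,\rho)\ge d .$$
This condition is vacuous when $\Delta(P,Q)<d$. With $\kappa=2^{-11}$, the wealth of $F$ after $n$ queries is
$$W_n(F)=\prod_{i\le n}\frac{e^{-8\kappa^2d}}{1-\kappa F(x_i,y_i)} .$$

### 4.2 Score Function Selection

For each level $d=2^{-k}$ with $k\ge0$, WFT uses three collections of $d$-scores:

- the reparameterization scores $F_{\pm,j,m}$ of Lemma 5, where $j\in\mathbb Z$ and $0\le m\le k+1$, with weights $c(k+2)^{-3}(1+|j|)^{-2}$;
- for each of the five unimodal families, the at most $49\cdot8^k$ scores of Lemma 6, with weights $c\,16^{-k}$;
- the score $F_Q$ of the reordering attack, if $\Delta(P,Q)\ge d$, with weight $c(k+2)^{-2}$.

A small absolute constant $c$ makes the weights $w_F$ sum to at most $1$.

**Full test procedure.** Query each sampled prompt once. Flag the provider as soon as $W_n(F)\ge1/(\delta w_F)$ for some $F$.

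## 5 Theoretical Analysis

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $b$ with probability at most $1/b$.

### 5.1 Scores for a Known Attack

**Lemma 1.** *Let $\Delta(P,Q)\ge d$. Then:*

1. *every router satisfies $\mathbb E[r\gamma_Q]\ge d+\lambda_Q(\mathbb Er-\rho_Q)$;*
2. *if $\Delta_*(Q,\rho)\ge d$, then $\rho\ge\rho_Q$;*
3. *$\mathbb E_Pf_{a(x)}(Z)^2\le3d$.*

*Consequently, $F_Q$ is a $d$-score that catches $Q$.*

*Proof.* Write $\lambda=\lambda_Q$. We have $\gamma_Q\le\lambda$, and $r_\lambda=1$ wherever the inequality is strict. Thus $(r-r_\lambda)(\gamma_Q-\lambda)\ge0$ pointwise, and averaging gives part 1.

If $\rho<\rho_Q$, the router $r=(\rho/\rho_Q)r_\lambda$ has mean $\rho$. By (1), $\Delta(P,M_r)=\mathbb E[r\,g_x(r)]\le(\rho/\rho_Q)d<d$. This proves part 2.

Part 3 follows from (1) and $a\,g_x(a)\le r_\lambda\gamma_Q+2d$. The last assertion follows from the three parts, since $\mathbb E_{Q_x}F_Q=g_x(a(x))\ge\gamma_Q(x)$. ∎

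**Lemma 2.** *Let $F$ be a $d$-score and $w\in(0,1]$. For an honest provider, $W_n(F)$ ever reaches $1/(\delta w)$ with probability at most $\delta w$. Suppose instead that $F$ catches $Q$, that $\Delta_*(Q,\rho)\ge d$, and that $Q$ is served at rate $\rho$ over*
$$n\ge2^{19}d^{-1}\log\frac1{\delta^2w}$$
*queries. Then $W_n(F)\ge1/(\delta w)$ with probability at least $1-\delta$.*

*Proof.* For $|v|\le1/2$ we have $(1-v)^{-1}\le1+v+2v^2$. So $\mathbb E_P(1-\kappa F)^{-1}\le e^{8\kappa^2d}$, and Ville's inequality gives the first claim.

For the second, the conditional mean of $F(x_i,y_i)$ given the past and $r_i$ is $\mu_i=\mathbb E[r_i\,\mathbb E_{Q_x}F]$. Applying the catching property to the average router gives $\sum_{i\le n}\mu_i\ge nd/128$ almost surely. The process $\prod_i(1-\kappa F(x_i,y_i))e^{\kappa\mu_i}$ is a supermartingale. Hence $1/W_n(F)$ has expectation at most
$$\exp(8\kappa^2nd-\kappa nd/128)=\exp(-2^{-19}nd).$$
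Markov's inequality finishes the proof. ∎

An auditor who knows $Q$ and $\rho$ therefore needs $O(\log(1/\delta)/\Delta_*)$ queries.

### 5.2 Scores for an Unknown Attack

In Lemmas 3 and 4, fix a prompt and drop it from the notation. Let $Q=Q_\theta$ and $Q'=Q_{(1+\eta)\theta}$ with $\eta\ge0$, and write $Z=Q/P$ and $Z'=Q'/P$. At each context,
$$q'=q\,\ell^\eta/\mathbb E_q\ell^\eta .$$
Since $\ell^\eta$ is nondecreasing in $\ell$ and $1/\ell$ is decreasing, $\mathbb E_{q'}\ell^{-1}\le\mathbb E_q\ell^{-1}=1$. Also $\mathbb E_q\ell^\eta=\mathbb E_p\ell^{1+\eta}\ge1$. Therefore
$$1/Z_t\text{ is a }Q'\text{-supermartingale},\qquad Z'\le Z^{1+\eta}.\tag{2}$$

The laws $Q$ and $Q'$ can be far apart even when $\eta$ is tiny. The next lemma shows that $Q'$ still retains the upper tail of $Z$, whatever the response length.

**Lemma 3.** *Let $b\ge8$ and $\eta\le1/(210\log^2b)$. For every $z\in[1,b]$,*
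$$Q'(Z>z)\ \ge\ \tfrac14\big(Q(Z>z)-1/b\big).$$

*Proof.* Let $\tau$ be the first time that $Z_t>2z$, or $L$ if there is none. Let $A=\{Z_\tau>z\}$, which contains $\{Z>z\}$. On $\{\tau<L\}$, (2) gives $Q'(Z\le z\mid y_{\le\tau})\le z/Z_\tau\le1/2$. Hence
$$Q'(Z>z)\ge\tfrac12Q'(A).\tag{3}$$

*A truncated change of measure.* For $t\le\tau$, define
$$\tilde\ell_t=\min\{\ell_t,\,2z/Z_{t-1}\},\qquad m_t=\mathbb E_Q[\tilde\ell_t^{\,\eta}\mid y_{<t}],\qquad Y=\prod_{t\le\tau}\tilde\ell_t^{\,\eta}/m_t .$$
Then $\mathbb E_QY=1$. On $A^c$ we have $\tau=L$, and no realized ratio is truncated. Since $m_t\le\mathbb E_q\ell^\eta$, it follows that $Q'/Q\le Y$ on $A^c$. On $A$ we have $\prod_{t\le\tau}\tilde\ell_t=\min\{Z_\tau,2z\}\ge1$. Thus
$$Q'(A)\ge1-\mathbb E_Q[Y;A^c]=\mathbb E_Q[Y;A]\ge\mathbb E_Q\Big[\prod_{t\le\tau}m_t^{-1};\,A\Big].\tag{4}$$

*A good event.* Let $h_t=H(p,q)\le1$ at the $t$th context, and let $S_t=h_1+\dots+h_t$. Since $\mathbb E_q\ell^{-1/2}=1-h_t$, the process $Z_t^{-1/2}e^{S_t}$ is a $Q$-supermartingale. Let $\mathcal E$ be the event that it stays below $b$, so $Q(\mathcal E^c)\le1/b$.

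On $\mathcal E$, every $Z_t$ exceeds $b^{-2}$, so every truncation level is at most $B=2b^3$. Because $Z_{\tau-1}\le2b$, on $\mathcal E$ we also have
$$S_\tau\le\log b+\tfrac12\log(2b)+1\le2.5\log b .$$

*Bounding the normalizers.* For every $\ell>0$,
$$\ell\big(\min(\ell,B)^\eta-1\big)-\eta(\ell-1)\le8\eta\log B\,(\sqrt\ell-1)^2 .$$
For $\ell\le4$, the inequality $\ell^\eta-1\le\eta(\ell-1)$ bounds the left side by $\eta(\ell-1)^2\le9\eta(\sqrt\ell-1)^2$. For $\ell>4$, use $B^\eta-1\le2\eta\log B$ and $\ell\le4(\sqrt\ell-1)^2$.

Averaging under $p$ gives $m_t\le1+16\eta h_t\log B$ on $\mathcal E$. As $\log B\le3.5\log b$, we get $\prod_{t\le\tau}m_t\le\exp(140\eta\log^2b)\le2$ on $\mathcal E$. Now (4) gives $Q'(A)\ge\frac12(Q(A)-1/b)$, and (3) completes the proof. ∎

**Lemma 4.** *Under the assumptions of Lemma 3, let $a\in[8/b,1]$, let $g$ be the gain of $Q$, and put $X=\mathbb E_{Q'}f_a(Z)$. Then*
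$$X\ge\frac a8\,\Delta(P,Q')\qquad\text{and}\qquad X\ge\frac{g(a)-2/b}{32}.$$

*Proof.* Write $H=H(P,Q)$, $H'=H(P,Q')$ and $\nu=1/(1+\eta)\ge1/2$. Pointwise, $f_a(z)\ge af_1(z)\ge a(1-z^{-1/2})$. By (2) and Jensen's inequality,
$$\mathbb E_{Q'}Z^{-1/2}\le\mathbb E_{Q'}(Z')^{-\nu/2}\le(1-H')^\nu\le1-H'/2 .$$
Hence $X\ge aH'/2$, which gives the first claim.

By Cauchy–Schwarz and (2), $(1-H')^2\le\mathbb E_PZ^{1/2}\cdot\mathbb E_{Q'}Z^{-1/2}\le1-H$. So $H\le2H'$, and
$$a\,\Delta(P,Q)\le8aH'\le16X.\tag{5}$$

Let $G(z)=(1-1/z)f_a(z)\ge0$. Direct calculation gives
$$g(a)=\mathbb E_QG(Z),\qquad f_a(z)=\tfrac a2(1-1/z)+(1-\tfrac a2)G(z).$$
With (2), the second identity yields $X\ge\frac12\mathbb E_{Q'}G(Z)$.

On $[1,\infty)$, $G$ increases from $0$ and is at most $1$. Moreover, $G(b)\ge\frac78\cdot\frac79\ge\frac12$. Lemma 3 therefore gives
$$2X\ge\int_1^bQ'(Z>z)\,dG(z)\ge\tfrac18\,\mathbb E_Q[G(Z);Z\ge1]-\frac1{4b}.$$
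So $\mathbb E_Q[G(Z);Z\ge1]\le16X+2/b$.

For $z<1$ we have $2+a(z-1)\ge1+z$. Hence $\mathbb E_Q[G(Z);Z<1]\le a\Delta(P,Q)\le16X$ by (5). Adding the two parts gives $g(a)\le32X+2/b$. ∎

We now restore the prompts. Fix $d=2^{-k}$, and put $b=8/d$ and $\eta_d=1/(210\log^2b)$. Divide the parameters $\theta$ with $\Delta(P,Q_\theta)\ge d$ into *groups* according to
$$\operatorname{sign}\theta,\qquad j=\big\lfloor\log_{1+\eta_d}|\theta|\big\rfloor,\qquad m=\big\lfloor\log_2(\lambda_{Q_\theta}/d)\big\rfloor\in\{0,\dots,k+1\}.$$

**Lemma 5.** *For each nonempty group, one $d$-score $F_{\pm,j,m}$ catches all its members.*

*Proof.* Take $\theta,\theta'$ in the group with $|\theta|\le|\theta'|$, and write $Q=Q_\theta$ and $Q'=Q_{\theta'}$. We show that $F_Q$ catches $Q'$.

By (1), $\mathbb E_{Q'_x}F_Q\ge\mathbb E_{Q'_x}f_{a(x)}(Z)$. Lemma 4 applies because $a(x)\ge d=8/b$. There are two cases, with $\lambda=\lambda_Q$.

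- If $r_\lambda(x)=1$, its first bound gives $\mathbb E_{Q'_x}F_Q\ge\Delta(P_x,Q'_x)/8\ge\gamma_{Q'}(x)/8$.
- If $r_\lambda(x)<1$, then $g_x(a(x))\ge\lambda_Q\ge\lambda_{Q'}/2\ge\gamma_{Q'}(x)/2$. Its second bound gives $\mathbb E_{Q'_x}F_Q\ge\gamma_{Q'}(x)/64-d/128$.

The last inequality thus holds at every prompt. If $\Delta_*(Q',\rho)\ge d$ and $\mathbb Er\ge\rho$, Lemma 1 gives $\mathbb E[r\gamma_{Q'}]\ge d$. Hence $\mathbb E[r\,\mathbb E_{Q'_x}F_Q]\ge d/64-d/128=d/128$.

If the group has a member of least modulus, use its score. Otherwise, take members whose moduli decrease to the infimum. Their scores are bounded functions on a countable set, so a subsequence converges pointwise. By bounded convergence, the limit is a $d$-score and catches every member. ∎

**Lemma 6.** *For every unimodal family and every $d\in(0,1]$, there is a set of at most $49/d^3$ $d$-scores such that each member of the family is caught by one of them.*

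*Proof.* Let $\phi_\theta=Z_\theta/(1+Z_\theta)$, where $Z_\theta=Q_\theta/P$. For each response, this is a unimodal function of $\theta$ with values in $[0,1]$, so its total variation is at most $2$. Let $V(\theta)\in[0,2]$ be the $P$-expectation of its variation up to $\theta$.

Partition the parameters by the value of $\lfloor24V(\theta)/d^3\rfloor$. There are at most $49/d^3$ cells. On a cell $I$, the oscillation $\omega=\sup_I\phi_\theta-\inf_I\phi_\theta$ satisfies $\mathbb E_P\omega\le d^3/24$, by monotone convergence.

Discard from $I$ the attacks with $\Delta(P,Q_\theta)<d$. If any remain, choose $Q$ among them with $\rho_Q$ within $d/8$ of the infimum. With the function $a(x)$ of this $Q$, set
$$\bar f=\sup_{\theta\in I}f_{a(x)}(Z_\theta),\qquad F=\bar f-\mathbb E_{P_x}\bar f .$$

As a function of $\phi=z/(1+z)$, $f_a$ has derivative $2a(1+z)^2/(2-a+az)^2\le2/a$. So the functions $f_{a(x)}(Z_\theta)$ for $\theta\in I$, together with $\bar f$, lie within $2\omega/d$ of each other. By Lemma 1, $\mathbb E_PF^2\le3d+4\mathbb E_P\omega/d\le4d$.

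Let $Q'$ belong to $I$ and have gain $g'_x$. By (1), $|g'_x(a(x))-g_x(a(x))|\le4\mathbb E_{P_x}\omega/d^2$. Hence
$$\mathbb E_{Q'_x}F\ge g'_x(a(x))-2\mathbb E_{P_x}\omega/d\ge\gamma_Q(x)-6\mathbb E_{P_x}\omega/d^2 .$$
If $\Delta_*(Q',\rho)\ge d$ and $\mathbb Er\ge\rho$, Lemma 1 gives $\mathbb Er\ge\rho_{Q'}\ge\rho_Q-d/8$, and then $\mathbb E[r\gamma_Q]\ge3d/4$. Thus $\mathbb E[r\,\mathbb E_{Q'_x}F]\ge d/2$. ∎

### 5.3 Detecting Routed Attacks

**Theorem 1.** *Fix any reference model, prompt distribution, response length and direction $u$. The probability that WFT ever flags an honest provider is at most $\delta$.*

*Suppose a provider serves $Q$ at rate $\rho$ over the first $n$ queries, and let $d=\Delta_*(Q,\rho)>0$. WFT flags it by query $n$ with probability at least $1-\delta$ in each of the following cases.*

- *$Q=Q_\theta$ is a reparameterization and, with $R=\max\{|\theta|,1/|\theta|\}$,*
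$$n\ge C\,\frac{\log(1/\delta)+\Gamma(d,R)}{d}.$$
- *$Q$ is the reordering attack and $n\ge C\big(\log(1/\delta)+\log\log(16/d)\big)/d$.*
- *$Q$ is a truncation or a partial reordering and $n\ge C\big(\log(1/\delta)+\log(16/d)\big)/d$.*

*Proof.* The first claim follows from Lemma 2 and $\sum_Fw_F\le1$.

For the rest, choose $k\ge0$ with $d/2\le2^{-k}\le d$. By Lemma 2, it suffices to find a score at level $2^{-k}$ that catches $Q$ and to bound $\log(1/w_F)$.

For a member of a unimodal family, Lemma 6 supplies a score with $\log(1/w_F)\le C\log(16/d)$. For reordering, Lemma 1 supplies one with $\log(1/w_F)\le C\log\log(16/d)$.

A reparameterization is also caught by the score of its group, by Lemma 5. That group has $|j|\le1+C(k+3)^2\log R$. Therefore
$$\log(1/w_F)\le C+3\log(k+2)+2\log(1+|j|)\le C'\log\log(16R/d).$$
The better of its two scores gives $\Gamma(d,R)$. ∎

**Theorem 2.** *The following bounds hold for every test that uses $n$ queries and has both errors at most $\delta$.*

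- *On every model, detecting a given attack at a given rate with $d=\Delta_*(Q,\rho)\in(0,1]$ requires $n\ge\log(1/(4\delta))/(2d)$.*
- *There is an absolute $d_0>0$ with the following property. For all $d\le d_0$ and $R\ge2$, there is a model with one prompt and a finite vocabulary on which detecting all temperature attacks and rates with $\theta\in[1,R]$ and $\Delta_*(Q_\theta,\rho)\ge d$ requires*
$$n\ge c\,\frac{\log(1/\delta)+\Gamma(d,R)}d .$$

*Proof.* Suppose a test separates $P^n$ from $M^n$ with both errors at most $\delta$. Cauchy–Schwarz on its rejection and acceptance regions gives
$$(1-H(P,M))^n\le2\sqrt\delta.\tag{6}$$
Take $M=M_r$ with $\Delta(P,M_r)$ approaching $d$. The first claim follows from $H\le\Delta/2$ and $1-d/2\ge e^{-d}$.

With one prompt, $\Delta_*(Q,\rho)=\rho\,g(\rho)$ is continuous in $\rho$. So each model below has an attack and a rate with $\Delta_*=d$, and the first claim supplies the term $\log(1/\delta)/d$. It remains to prove $n\ge c\,\Gamma(d,R)/d$.

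We use the second-moment method. Suppose the laws $M_j=P\cdot(1+\rho_jU_j)$, for $1\le j\le J$, satisfy
$$\rho_j^2\,\mathbb E_PU_j^2\le8d,\qquad\rho_j\rho_k\,\mathbb E_PU_jU_k\le8d/J\quad(j\ne k).\tag{7}$$
If $n\le(\log J)/(16d)$, then
$$1+\chi^2\Big(\frac1J\sum_jM_j^n\,\Big\|\,P^n\Big)=\frac1{J^2}\sum_{j,k}\big(1+\rho_j\rho_k\mathbb E_PU_jU_k\big)^n\le J^{-1/2}+J^{1/(2J)}.\tag{8}$$
The right side tends to $1$ as $J\to\infty$. So the total variation distance between $P^n$ and the average of the $M_j^n$ tends to $0$, and no test succeeds for large $J$.

*Case 1: $\log R\le\log^3(1/d)$.* Let $J=\lfloor(\log(1/d)/24)^{1/4}\rfloor$. The model emits $L$ independent tokens $\pm1$ with logits $\pm J^2/\sqrt L$. Put $\theta_j=1+j/J\le2$, $\mu_j=J^2\theta_j$ and $U_j=Z_{\theta_j}-1$.

Since $\cosh(v/\sqrt L)^L\to e^{v^2/2}$ as $L\to\infty$, we have
$$\mathbb E_PZ_{\theta_j}Z_{\theta_k}\to e^{\mu_j\mu_k},\qquad\mathbb E_PZ_{\theta_j}^3\to e^{3\mu_j^2}.$$
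Fix $L$ so large that, for all $j$ and $k$,
$$v_j:=\mathbb E_PU_j^2\ge\tfrac12e^{\mu_j^2},\qquad\mathbb E_PU_jU_k\le e^{\mu_j\mu_k},\qquad\mathbb E_PU_j^3\le2e^{3\mu_j^2}.$$
Take $\rho_j=2\sqrt{d/v_j}$. The diagonal terms in (7) equal $4d$. The others are at most $8d\,e^{-(\mu_j-\mu_k)^2/2}\le8d\,e^{-J^2/2}\le8d/J$.

For small $d$, we also have $\rho_j\mathbb E_PU_j^3/v_j\le12\sqrt d\,e^{6J^4}\le12d^{1/4}\le2$. By Cauchy–Schwarz,
$$\Delta_*(Q_{\theta_j},\rho_j)=\mathbb E_P\frac{\rho_j^2U_j^2}{2+\rho_jU_j}\ge\frac{\rho_j^2v_j^2}{2v_j+\rho_j\mathbb E_PU_j^3}\ge d .$$
So (8) forces $n>(\log J)/(16d)$. In this case $\log J\ge c\,\Gamma(d,R)$.

*Case 2: $\log R>\log^3(1/d)$.* Put
$$J=\big\lfloor\min\{d^{-1/4},\sqrt{\log R}\}\big\rfloor,\qquad B=d^{-2},\qquad K=2J^2+1,\qquad\theta_j=B^{2j}-1 .$$
For small $d$ we have $\theta_1,\dots,\theta_J\in[1,R]$ and $\log J\ge c\,\Gamma(d,R)$. The model emits at most three tokens.

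1. The first token $i$ is uniform on $\{1,\dots,J\}$.
2. The second is *stop*, with logit $0$, or *go*, with logit $-B^{-2i-1}$.
3. After *go*, the third token lies in $\{1,\dots,K\}$. Token $1$ has logit $0$, and the others have logit $-B^{-2i+1}$.

At inverse temperature $B^{2j}$ with $0\le j\le J$, every logit gap is at most $1/B$ or at least $B$. Round these gaps to $0$ and $\infty$ respectively. Each law, including the reference law $j=0$, moves by $O(1/B+Ke^{-B})=O(d^2)$ in total variation.

In the rounded model,
$$U_j=Z_{\theta_j}-1=\begin{cases}\mathbf 1\{\text{stop}\}-\mathbf 1\{\text{go}\},&i<j,\\ \mathbf 1\{\text{go}\}\,(K\mathbf 1\{y_3=1\}-1),&i=j,\\0,&i>j.\end{cases}$$
Attack $j$ is thus conspicuous on branch $j$, but it stops before reaching the contexts that expose smaller attacks. We compute
$$\mathbb E_PU_j^2=J+\frac{j-1}J,\qquad\mathbb E_PU_jU_k=\frac{j-1}J\quad(j<k).$$
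So (7) holds with the common rate $\rho=2\sqrt{d/J}$. Since $\rho U_j\le4d^{1/8}\le1$, each rounded mixture has $\Delta\ge\rho^2J/3=4d/3$.

Finally, undo the rounding. The distance $\Delta$ is $3$-Lipschitz in each argument in the $\ell_1$ norm, so the true distances are at least $d$. For $n\le(\log J)/(16d)$, the $n$-query laws move by $O(nd^2)=O(d\log(1/d))$ in total variation. Thus (8) rules out such $n$ for the true model as well. ∎

### 5.4 Detecting Attacks in the Zeta Model

When every query is attacked and the budget is fixed, a standard likelihood-ratio argument removes the term $\Gamma$.

**Lemma 7.** *For every model and every $n$, there is an $n$-query test of level $\delta$ with the following property. It has power at least $1-\delta$ against every reparameterization or reordering attack, served at rate $1$, for which $(1-H(P,Q))^n\le\delta^{3/2}/3$.*

*Proof.* For each sign that has a qualifying $\theta$, select the one of least modulus. It exists because $Q_\theta$ is continuous in total variation between $0$ and any admissible parameter. Select the reordering attack too, if it qualifies.

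Reject when $\prod_{i\le n}Z(x_i,y_i)>\delta$ for some selected attack. Under $P$, Markov's inequality for the square root bounds the probability of each of these at most three events by $\delta^{-1/2}(1-H)^n\le\delta/3$.

Under a qualifying attack, one of the selected ratios $Z$ has $1/Z$ of mean at most $1$. This is immediate for reordering and follows from (2) for reparameterization. Its product is then at most $\delta$ with probability at most $\delta$. ∎

By (6), this test uses at most seven times as many queries as the best test that knows the attack, since $(2\sqrt\delta)^7\le\delta^{3/2}/3$.

As in the analysis of Zhu et al., we let RUT use the exact reference distribution function.

**Lemma 8.** *For every model and score function, RUT at level $\delta$ needs $n\ge c/\mathrm{TV}(P,M)^2$ independent queries from $M$ to reach power $1-\delta$.*

*Proof.* Let $t=\mathrm{TV}(P,M)$. The randomized rank is uniform under $P$, so under $M$ its distribution function is within $t$ of the uniform one. The quantile coupling therefore moves each sorted rank by at most $t$.

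RUT thresholds the Euclidean distance $T_n$ between the sorted ranks and the points $(2i-1)/(2n)$. Under the coupling, $T_n$ moves by at most $t\sqrt n$.

The null law of $T_n$ has no atoms, and it converges weakly to a law with no atoms (Anderson and Darling, 1952). By Pólya's theorem the distribution functions converge uniformly, so they are uniformly equicontinuous. Hence there is an absolute $c_0>0$ such that every interval of length $c_0$ has null probability at most $1/2$, for all $n$. If $t\sqrt n\le c_0$, the power is at most $\delta+1/2<1-\delta$. ∎

**Theorem 3.** *Suppose that at every context the token of rank $k$ has probability $k^{-s}/\zeta(s)$, where $s>1$. Let $\sigma=\min(1,s-1)$ and $0<|\epsilon|\le\sigma/2$.*

- *For the reparameterization $s\mapsto s+\epsilon$ at rate $1$, the optimal sample size is*
$$\Theta\Big(\Big\lceil\frac{2^s\sigma^2\log(1/\delta)}{L\epsilon^2}\Big\rceil\Big).$$
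*Lemma 7 attains it. At $L=1$, RUT needs $\Omega(4^s\sigma^2/\epsilon^2)$ queries.*
- *For reordering at rate $1$, the optimal sample size is*
$$\Theta\Big(\Big\lceil\frac{2^s\log(1/\delta)}{L\sigma}\Big\rceil\Big).$$
*Lemma 7 attains it. At $L=1$, RUT needs $\Omega(4^s/\sigma^2)$ queries.*
- *Let either attack be served at rate $\rho$, with $L$ large enough that $1-H(P,Q)\le\rho/4$. Then WFT needs $O\big((\log(1/\delta)+\Gamma(\rho,R))/\rho\big)$ queries, where $R=s/|\epsilon|$ for reparameterization and $R=1$ for reordering. RUT needs $\Omega(\rho^{-2})$.*

*Proof.* Under $P$ and under both attacks, token ranks are independent and identically distributed. So $1-H(P,Q)=(1-h)^L$, where $h=H(p,q)$. By (6) and Lemma 7, the optimal sample size at rate $1$ has order
$$\Big\lceil\frac{\log(1/\delta)}{-L\log(1-h)}\Big\rceil .$$

*Reparameterization.* Let $\psi=\log\zeta$. The mean and variance of the log-rank are
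$$-\psi'(s)\asymp2^{-s}/\sigma,\qquad\psi''(s)\asymp2^{-s}/\sigma^2 .$$
These orders follow from the simple pole of $\zeta$ as $s\to1$, from the term $k=2$ as $s\to\infty$, and from continuity and positivity in between. They change by at most a constant factor between $s$ and $s+\epsilon$. For some $\xi$ in that interval,
$$-\log(1-h)=\tfrac12\psi(s)+\tfrac12\psi(s+\epsilon)-\psi(s+\tfrac\epsilon2)=\tfrac18\epsilon^2\psi''(\xi)\asymp\epsilon^22^{-s}/\sigma^2 .$$
The $\ell_1$ norm of $\partial p/\partial s$ is the mean absolute deviation of the log-rank, which is at most $-2\psi'(s)$. Hence $\mathrm{TV}(p,q)\le C|\epsilon|2^{-s}/\sigma$, and Lemma 8 gives the bound for RUT.

*Reordering.* Only the top token loses mass, so
$$h\le\mathrm{TV}(p,q)=p_1-\sum_kp_k^2\le p_1(1-p_1)\asymp2^{-s}\sigma .$$
As $s\to1$, we have $p_1\sim\sigma$ and $q_1=\zeta(2s)p_1^2$, so rank $1$ contributes $(1+o(1))\sigma/2$ to $h$. As $s\to\infty$, we have $p_2\sim2^{-s}$ and $q_2/p_2\to2$, so rank $2$ contributes $\Theta(2^{-s})$. By continuity and positivity, $h\asymp2^{-s}\sigma$ for all $s$. Since $h\le1/4$, also $-\log(1-h)\asymp h$. Lemma 8 again gives the bound for RUT.

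*Routing.* Let $A=\{Z>1\}$. At each prompt, Markov's inequality gives $P_x(A)\le\rho/4$ and $Q_x(A^c)\le\rho/4$. So every router with $\mathbb Er\ge\rho$ has $t:=M_r(A)-P(A)\ge\rho/2$. Cauchy–Schwarz on $A$ gives
$$\Delta(P,M_r)\ge\frac{t^2}{2P(A)+t}\ge\frac\rho4 ,$$
and Theorem 1 applies. The constant router has $\mathrm{TV}(P,M_r)\le\rho$, so Lemma 8 gives the bound for RUT. ∎

In this model $Z_\theta$ is a monotone function of the average log-rank. For reparameterization, the score chosen by Zhu et al. therefore loses no information, and the gap in Table 1 comes from the Cramér–von Mises step.

## 6 Conclusion

On any autoregressive model, the cost of auditing a known attack under adaptive routing is governed by $\Delta_*$. When the size of a temperature change and its rate are unknown, the worst-case cost is $\Theta((\log(1/\delta)+\Gamma)/\Delta_*)$. One sequential test attains it, using ordinary prompts and one response per query.

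**Limitations and Future Work.** Our bounds count API queries. WFT uses exact expectations under the local model, and we do not bound the cost of computing its scores. The constants are large, and we report no experiments. The null hypothesis is exact equality, so benign numerical differences are not modeled. The guarantees cover the stated one-parameter families, not arbitrary substitute models or combinations of attacks. For routed truncation and reordering, we do not claim that the additional logarithmic terms are necessary.
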